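# The Multiplier-Penalty Method for Generalized Nash Equilibrium Problems beyond Pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier-penalty method of Kanzow, Karl, Steck and Wachsmuth for jointly convex generalized Nash equilibrium problems in Banach spaces. Its weak limit points are known to be normalized equilibria if the Nikaido-Isoda function is weakly lower semicontinuous, or if the pseudo-gradient is bounded and pseudomonotone. For bounded continuous pseudo-gradients, we give a strictly weaker condition that is necessary and sufficient for this conclusion to hold for all joint constraints.

We then go beyond this condition for games in $L^r$ with compact convex pointwise control sets. The pseudo-gradient is a superposition operator, not necessarily monotone, plus a completely continuous map. The joint constraint is compact and satisfies a Robinson-type condition. If the pointwise equilibrium sets are convex, the method works unchanged. If only their components are convex, a normalized equilibrium exists, and the method works once a suitable component is selected. For any Lipschitz pointwise interaction, the latter holds, with strong limit points, for a residual set of linear perturbations of the costs. Without such a perturbation, equilibria may fail to exist.

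## 1 Introduction

Let $X_1,\dots,X_N$ be real Banach spaces with product $X$. In a jointly convex generalized Nash equilibrium problem (GNEP), player $\nu$ takes the strategies $x^{-\nu}$ of the rivals as given and solves
$$
\min_{x^\nu\in X_\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in\mathcal F:=\{x\in C: g(x)\in K\}. \tag{1}
$$
Throughout, $\theta_\nu(\cdot,x^{-\nu})$ is convex and continuously differentiable, $C=C_1\times\dots\times C_N$ is closed and convex, and $\mathcal F\ne\emptyset$. The map $g:X\to Y$ into a Banach space $Y$ is continuously differentiable and concave with respect to the closed convex cone $K$. We write $F(x):=(D_{x^\nu}\theta_\nu(x))_{\nu=1}^N$ for the pseudo-gradient.

Kanzow, Karl, Steck and Wachsmuth [13] introduced a multiplier-penalty method for (1). Their main result [13, Thm. 4.5] states that its weak limit points are normalized equilibria if the Nikaido-Isoda function is weakly lower semicontinuous in its first argument. Kanzow and Steck [14] extended the method to quasi-variational inequalities and assumed instead that $F$ is bounded and pseudomonotone in the sense of Brezis. To our knowledge, this is the most general continuity hypothesis on $F$ under which the method has been analyzed. The recent splitting method of Sun, Wang and Zhao [17] requires $F$ to be monotone. In the work on control games in [4, 12], the typical cost is a function of the state plus a function of the player's own control.

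These hypotheses become restrictive when the controls interact directly in the running costs. In the linear-quadratic case, pseudomonotonicity forces the pointwise interaction to be monotone (Proposition 6.2). The aim of this paper is to find out what convergence really requires. We prove the following.

1. For bounded continuous $F$, the conclusion of [13, Thm. 4.5] holds for all joint constraints if and only if $F$ has a property (W), which is strictly weaker than pseudomonotonicity (Theorem 4.1).
2. Consider control games with compact convex pointwise control sets, $F(u)=f(\cdot,u(\cdot))+T(u)$ with $T$ completely continuous, and a compact joint constraint satisfying $0\in\operatorname{int}(g(C)-K)$ (Assumption 5.1). Here (W) is not needed. If the equilibrium sets of the pointwise problems have convex components, a normalized equilibrium exists. With a selection rule added to the method, all subproblems are solvable and all weak limit points are normalized equilibria (Theorem 5.7). The rule is superfluous if the equilibrium sets are themselves convex (Corollary 5.8).
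3. In the same class, let $f(\omega,\cdot)$ be Lipschitz and otherwise arbitrary. For a residual set of linear perturbations of the costs, Theorem 5.7 applies and its weak limit points are strong ones (Theorem 5.9). The exceptional set can be nonempty (Section 6.2).

Several ideas come from elsewhere. Property (W) is an asymptotic variant of a hypothesis of Brezis, Nirenberg and Stampacchia [6], and the sufficiency part of Theorem 4.1 follows the arguments of [13, 14]. Convex pointwise solution sets were used by Pang and Stewart [16] to solve differential variational inequalities. Essential components go back to Kinoshita [15]. The closest precedent for our selection rule is due to Bielawski and Górniewicz [3], who solved implicit differential equations by retaining the essential points of zero-dimensional fixed point sets. Our nested partitions are in the spirit of the selection theorems in [1, 5], and Lemma 5.3 uses the purification idea of [9].

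Section 2 collects preliminaries, and Section 3 recalls the method. Section 4 treats general Banach spaces, and Section 5 treats control games. Section 6 contains an application and a counterexample, and Section 7 some final remarks.

**Notation.** Strong and weak convergence are written $\to$ and $\rightharpoonup$. A weak limit point is the weak limit of a subsequence. An operator is *bounded* if it maps bounded sets to bounded sets, and *completely continuous* if it maps weakly convergent sequences to strongly convergent ones. We write $\Pi_S$ for the projection onto $S$ and $K^\circ$ for the polar cone of $K$. A set is *residual* if it contains a dense $G_\delta$ set.

## 2 Preliminaries

### 2.1 Normalized Equilibria and Continuity Conditions

The Nikaido-Isoda function is $\Psi(x,y):=\sum_\nu[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})]$. A point $\bar x\in\mathcal F$ is a *normalized equilibrium* if $\Psi(\bar x,y)\le0$ for all $y\in\mathcal F$. By convexity,
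$$
\Psi(x,y)\le\langle F(x),x-y\rangle=\lim_{t\downarrow0}t^{-1}\Psi(x,x+t(y-x)). \tag{2}
$$
Hence $\bar x\in\mathcal F$ is a normalized equilibrium if and only if $\langle F(\bar x),\bar x-y\rangle\le0$ for all $y\in\mathcal F$.

**Definition 2.1.** In each of the following conditions, $(x_k)\subseteq C$ is an arbitrary sequence with $x_k\rightharpoonup x$, and $y\in C$ is arbitrary.

- $F$ is *pseudomonotone on $C$* if $\limsup\langle F(x_k),x_k-x\rangle\le0$ implies $\langle F(x),x-y\rangle\le\liminf\langle F(x_k),x_k-y\rangle$.
- $F$ has *property (W)* if $\limsup\langle F(x_k),x_k-x\rangle\le0$ and $\limsup\langle F(x_k),x_k-y\rangle\le0$ together imply $\langle F(x),x-y\rangle\le0$.
- $F$ has *property (L)* if $\inf_k\langle F(x_k),x_k-y\rangle>-\infty$.

Pseudomonotonicity clearly implies (W), and boundedness implies (L). The hypothesis of [13] implies both.

**Lemma 2.2.** *If $\Psi(\cdot,y)$ is weakly sequentially lower semicontinuous for all $y\in C$, then $F$ is pseudomonotone on $C$ and has property (L).*

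*Proof.* Property (L) follows from (2). Let $\limsup\langle F(x_k),x_k-x\rangle\le0$ and $y_t:=x+t(y-x)$ with $0<t<1$. By (2),
$$
\Psi(x,y_t)\le\liminf\big[(1-t)\langle F(x_k),x_k-x\rangle+t\langle F(x_k),x_k-y\rangle\big]\le t\liminf\langle F(x_k),x_k-y\rangle .
$$
Divide by $t$ and let $t\downarrow0$. ∎

Property (W) is strictly weaker than pseudomonotonicity. Take $C=X=\mathbb R\times\ell^2$, $\theta_1(x)=(1+\|x^2\|^2)\,x^1$ and $\theta_2=0$. The premises of (W) give $x^1\le y^1$, so (W) holds. Pseudomonotonicity fails for $x_k=(0,e_k)$, with the unit vectors $e_k$, and $y=(1,0)$, where it would read $-1\le-2$.

### 2.2 Tools from Set-Valued Analysis

Let $(\Omega,\mathcal A,\mu)$ be a complete finite measure space. We use the basic properties of the Brouwer degree [8] and the following standard facts.

**(T1)** A closed-valued map $Z:\Omega\rightrightarrows\mathbb R^n$ is measurable if and only if its graph is measurable, and then $\operatorname{dist}(q,Z(\cdot))$ is measurable for each $q$. If its values are nonempty, it has countably many measurable selections whose values are dense in each $Z(\omega)$. If the values are also convex, $(\omega,q)\mapsto\Pi_{Z(\omega)}(q)$ is a Carathéodory function. Carathéodory functions are jointly measurable [2, Ch. 8]. For compact $D\subset\mathbb R^m$, a Carathéodory function on $\Omega\times D$ defines a measurable map into $C(D)$.

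**(T2)** If $\mu$ is atomless, every measurable set can be split into finitely many parts in any prescribed proportions. Suppose also that $L^r(\Omega)$ is separable, $1<r<\infty$. Then for $A\in\mathcal A$ and $t\in(0,1)$ there are sets $A_k\subseteq A$ with $1_{A_k}\rightharpoonup t1_A$ in $L^r(\Omega)$.

**(T3)** A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex [11].

**(T4)** If $\varphi:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $\varphi^{-1}(q)$ is at most countable for almost every $q$. This follows from the area formula [10].

**(T5)** In a compact metric space, the connected component of a point is the intersection of the clopen sets containing it. Every sequence of continua in such a space has a subsequence that converges to a continuum in the Hausdorff distance.

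## 3 The Multiplier-Penalty Method

As in [13], let $e:Y\to H$ be a continuous linear embedding into a Hilbert space, and let $K_H\subseteq H$ be a closed convex cone with $e^{-1}(K_H)=K$. We suppress $e$, so an element of $K_H^\circ$ also acts as an element of $K^\circ\subseteq Y^*$. The projections onto $K_H$ and $K_H^\circ$ are denoted by $(\cdot)_+$ and $(\cdot)_-$. Then $y=y_++y_-$ with $y_+\perp y_-$. The functions $\operatorname{dist}(g(\cdot),K_H)$ and $\langle\lambda,g(\cdot)\rangle$, $\lambda\in K^\circ$, are convex [13, Lem. 2.4].

For $w\in K_H^\circ$ and $\rho>0$, the *augmented game* consists of the convex problems
$$
\min_{x^\nu\in C_\nu}\ \theta_\nu(x)+\frac\rho2\big\|(g(x)+w/\rho)_-\big\|_H^2,\qquad\nu=1,\dots,N. \tag{3}
$$

**Algorithm 3.1** ([13, Alg. 3.2]). Choose a nonempty bounded set $B\subseteq K_H^\circ$, $\rho_0>0$, $\gamma>1$ and $\tau\in(0,1)$. For $k=0,1,\dots$ perform the following steps.

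(S.1) Choose $w_k\in B$. Find $x_{k+1}\in C$ and a residual $\varepsilon_{k+1}\in X^*$ such that, with $\lambda_{k+1}:=(w_k+\rho_kg(x_{k+1}))_-$,
$$
\langle F(x_{k+1})+g'(x_{k+1})^*\lambda_{k+1}-\varepsilon_{k+1},\,z-x_{k+1}\rangle\ge0\quad\forall z\in C. \tag{4}
$$

(S.2) Put $V_{k+1}:=\|g(x_{k+1})-(g(x_{k+1})+w_k/\rho_k)_+\|_H$. If $k=0$ or $V_{k+1}\le\tau V_k$, set $\rho_{k+1}:=\rho_k$. Otherwise set $\rho_{k+1}:=\gamma\rho_k$.

For $\varepsilon_{k+1}=0$, condition (4) says that $x_{k+1}$ is a Nash equilibrium of (3). A *run* is an infinite sequence produced by the algorithm with $\varepsilon_k\to0$, which is [13, Assumption 3.3]. The next lemma isolates the part of the analysis in [13] that needs no continuity of $F$.

**Lemma 3.2.** *Every run has the following properties.*

*(a) $\liminf\langle\lambda_k,g(x_k)\rangle\ge0$.*

*(b) For all $z\in C$ and $k\ge1$,*
$$
\langle F(x_k)-\varepsilon_k,x_k-z\rangle+\langle\lambda_k,g(x_k)\rangle\le\langle\lambda_k,g(z)\rangle .
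$$
*The right-hand side is nonpositive if $z\in\mathcal F$.*

*(c) If $x_k\rightharpoonup\bar x$ along a subsequence on which $\langle\lambda_k,g(x_k)\rangle$ is bounded above, then $\bar x\in\mathcal F$.*

*Proof.* The orthogonal decomposition gives
$$
\rho_k\langle\lambda_{k+1},g(x_{k+1})\rangle=(\lambda_{k+1},\lambda_{k+1}-w_k)_H,\qquad V_{k+1}=\|\lambda_{k+1}-w_k\|_H/\rho_k. \tag{5}
$$

(a) If $(\rho_k)$ is bounded, then $V_k\to0$ by (S.2). Hence $\lambda_{k+1}-w_k\to0$, and (5) gives the claim. If $\rho_k\to\infty$, use $(\lambda,\lambda-w)_H\ge-\|w\|_H^2/4$.

(b) Combine (4) with $\langle\lambda_k,g'(x_k)(z-x_k)\rangle\le\langle\lambda_k,g(z)-g(x_k)\rangle$.

(c) We claim that $V_k\to0$ along the subsequence. For bounded $(\rho_k)$ this was noted above. Otherwise, (5) gives $\|\lambda_k\|_H=O(\rho_{k-1}^{1/2})$ and thus $V_k=O(\rho_{k-1}^{-1/2})$ along the subsequence. Now $\operatorname{dist}(g(x_k),K_H)\le V_k$. Since $\operatorname{dist}(g(\cdot),K_H)$ is weakly lower semicontinuous and $C$ is weakly closed, $\bar x\in\mathcal F$. ∎

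## 4 Convergence to Nash Equilibria

Part (a) of the next theorem contains [13, Thm. 4.5], by Lemma 2.2, and it covers bounded pseudomonotone $F$. Part (b) shows that no further weakening is possible if the joint constraint is arbitrary.

**Theorem 4.1.**

*(a) If $F$ has properties (W) and (L), then every weak limit point of every run is a normalized equilibrium.*

*(b) Let $F$ be bounded and continuous on $C$, and suppose that (W) fails. Let $\rho_0,\gamma,\tau$ be given and $B=\{0\}$. Take $Y=H=\ell^2$ with the nonnegative cone. Then there are an affine map $g$ with compact linear part and a run that converges weakly to a feasible point which is not a normalized equilibrium.*

*Proof.* (a) Let $x_k\rightharpoonup\bar x$ along a subsequence. By (L) and Lemma 3.2(b) with any $z\in\mathcal F$, the numbers $\langle\lambda_k,g(x_k)\rangle$ are bounded above on this subsequence. Hence $\bar x\in\mathcal F$. Lemma 3.2(a) and (b) give $\limsup\langle F(x_k),x_k-z\rangle\le0$ along the subsequence for every $z\in\mathcal F$. Use this for $z=\bar x$ and for an arbitrary $z=y\in\mathcal F$, and apply (W).

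(b) Let $v_j\rightharpoonup x$ and $y\in C$ violate (W), so that $\langle F(x),x-y\rangle>0$. Let $I$ be the segment $[x,y]$.

*Step 1: a subsequence.* If $\operatorname{dist}(v_j,I)\to0$ along a subsequence, then $v_j\to x$ along a further one. Continuity would then give $\langle F(x),x-y\rangle\le0$, which is false. So we may assume $\operatorname{dist}(v_j,I)\ge2c>0$. By the Hahn-Banach theorem there are $d_j\in X^*$ of norm one such that, after passing to a subsequence,
$$
\langle d_j,v_j-z\rangle\ge2c,\qquad\langle F(v_j),v_j-z\rangle\le\frac c{j+1}\qquad\forall z\in I,\ j=0,1,\dots \tag{6}
$$
These inequalities persist when we pass to further subsequences and relabel. Put
$$
\sigma(j,l):=|\langle F(v_j),v_l-x\rangle|+|\langle d_j,v_l-x\rangle|.
$$
Then $\lim_l\sigma(j,l)=0$ for every $j$. By a diagonal argument, we may assume that both pairings converge as $j\to\infty$ for every $l$. Their limits are the pairings of $v_l-x$ with weak-* cluster points of the bounded sequences $(F(v_j))$ and $(d_j)$. Hence $\lim_l\lim_j\sigma(j,l)=0$. An inductive choice of indices now yields a subsequence with
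$$
\sigma(j,l)\le\tfrac c2\,4^{-\min\{j,l\}}\qquad(j\ne l). \tag{7}
$$

*Step 2: the constraint.* Define
$$
a_j:=-F(v_j)+\frac{d_j}{j+1},\quad\delta_j:=\frac c{2(j+1)},\quad\beta_j:=\langle a_j,v_j\rangle-\delta_j,\quad t_j:=(\rho_0\gamma^j\delta_j)^{-1/2}.
$$
The sequences $(a_j)$ and $(\beta_j)$ are bounded, and $(t_j)\in\ell^2$. Thus $g(z):=(t_j(\beta_j-\langle a_j,z\rangle))_j$ is affine with compact linear part. By (6), $\langle a_j,z\rangle-\beta_j\le-\delta_j$ on $I$. So $x,y\in\mathcal F$, and $x$ is not a normalized equilibrium.

For $j\neq l$ we have $\langle a_j,v_l\rangle-\beta_j\le\sigma(j,l)-\delta_j$. By (7), the quantity $\langle a_j,v_l\rangle-\beta_j$ is therefore nonpositive for $j<l$ and at most $\frac c24^{-l}$ for $j>l$. It equals $\delta_l$ for $j=l$. With $\rho=\rho_0\gamma^l$ it follows that
$$
g'(v_l)^*(\rho g(v_l))_-=\sum_j\frac{\gamma^{l-j}}{\delta_j}\max\{\langle a_j,v_l\rangle-\beta_j,0\}\,a_j=a_l+\zeta_l,
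$$
where
$$
\|\zeta_l\|\le\sup_j\|a_j\|\;4^{-l}\sum_{j>l}(j+1)\gamma^{l-j}\to0 .
$$

*Step 3: the run.* Whenever $\rho_k=\rho_0\gamma^l$, take $x_{k+1}:=v_l$ and $\varepsilon_{k+1}:=d_l/(l+1)+\zeta_l$. Then (4) holds. The value $V_{k+1}=\|g(v_l)_-\|$ is positive and depends only on $l$. So if two consecutive iterations use the same $l$, the second one increases the penalty parameter. Hence $l\to\infty$, $\varepsilon_k\to0$ and $x_k\rightharpoonup x$. ∎

## 5 Convergence Results for Control Games

By Theorem 4.1, progress beyond (W) must use the structure of the constraints. We now turn to the structure found in optimal control and write $u$ in place of $x$.

**Assumption 5.1.** The measure space $(\Omega,\mathcal A,\mu)$ is complete, finite and atomless, and $X_\nu=L^r(\Omega;\mathbb R^{n_\nu})$ is separable, with $1<r<\infty$. Put $n:=\sum_\nu n_\nu$ and $s:=r/(r-1)$, so that $X^*=L^s(\Omega;\mathbb R^n)$.

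- **(A1)** $C=\{u\in X:u(\omega)\in U(\omega)\text{ a.e.}\}$, where $U=U_1\times\dots\times U_N$ is measurable with nonempty compact convex values. There is $R\in L^r(\Omega)$ with $|v|\le R(\omega)$ for $v\in U(\omega)$.
- **(A2)** $F(u)=f(\cdot,u(\cdot))+T(u)$ on $C$, where $T:C\to X^*$ is completely continuous and $f:\Omega\times\mathbb R^n\to\mathbb R^n$ is a Carathéodory function. There is $\tilde R\in L^s(\Omega)$ with $|f(\omega,v)|\le\tilde R(\omega)$ for $v\in U(\omega)$.
- **(A3)** The map $g':C\to\mathcal L(X,Y)$ is completely continuous, and its values are compact operators.
- **(A4)** $0\in\operatorname{int}(g(C)-K)$.

This assumption is in force throughout the section. It places no monotonicity or smallness condition on $f$. Condition (A4) holds, for example, if $g(\hat u)\in\operatorname{int}K$ for some $\hat u\in C$. The set $C$ is weakly compact and weakly metrizable, and $F$ is bounded on $C$.

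### 5.1 Pointwise Equilibria

For $p\in\mathbb R^n$ define
$$
E(\omega,p):=\{v\in U(\omega):(f(\omega,v)+p)\cdot(z-v)\ge0\ \ \forall z\in U(\omega)\}.
$$
If $f(\omega,\cdot)$ comes from convex running costs, this is the equilibrium set of the finite-dimensional game at $\omega$ with the linear costs $p^\nu\cdot v^\nu$ added. It is the zero set of
$$
h(\omega,p,v):=v-\Pi_{U(\omega)}(v-f(\omega,v)-p),
$$
which is measurable in $\omega$ and continuous in $(p,v)$. Thus $E(\omega,\cdot)$ has compact values and a closed graph.

Let $O_0(\omega)$ be the open ball around $0$ of radius $\lfloor R(\omega)\rfloor+1$. Scaling the projection to zero shows that $\deg(h(\omega,p,\cdot),O_0(\omega),0)=1$. In particular, $E(\omega,p)\ne\emptyset$.

For $u\in C$ and $p\in X^*$ we have
$$
\langle f(\cdot,u)+p,z-u\rangle\ge0\ \ \forall z\in C\quad\Longleftrightarrow\quad u(\omega)\in E(\omega,p(\omega))\ \text{ a.e.} \tag{8}
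$$
For "$\Rightarrow$", let $z$ equal one of the dense selections from (T1) on an arbitrary measurable set, and equal $u$ elsewhere. Consequently, (4) means that $u_k(\omega)\in E(\omega,p_k(\omega))$ a.e., where
$$
p_k:=T(u_k)+g'(u_k)^*\lambda_k-\varepsilon_k .
$$
The limits of these functions will lie in the set
$$
\mathcal P:=\{T(u)+g'(u)^*\lambda:u\in C,\ \lambda\in Y^*\}\subseteq X^*.
$$

**Lemma 5.2.** *Let $u_k\rightharpoonup u$ in $C$, and let $(\lambda_k)$ be bounded in $Y^*$. Then $g(u_k)\to g(u)$. Along a subsequence, $g'(u_k)^*\lambda_k\to g'(u)^*\lambda$, where $\lambda$ is a weak-\* cluster point of $(\lambda_k)$. Moreover, $\mathcal P$ is a countable union of compact sets.*

*Proof.* In the formula $g(u_k)-g(u)=\int_0^1g'(u+t(u_k-u))(u_k-u)\,dt$, the integrand is bounded and tends to zero for each $t$, by (A3). This proves the first claim.

Next, $(g'(u_k)-g'(u))^*\lambda_k\to0$. Since $g'(u)^*$ is compact, $g'(u)^*\lambda_k$ converges along a subsequence. The limit equals $g'(u)^*\lambda$ for any weak-* cluster point $\lambda$ of that subsequence.

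It follows that the part of $\mathcal P$ generated by $\|\lambda\|_{Y^*}\le m$ is compact for each $m\in\mathbb N$. ∎

### 5.2 Selection Rules

If $E(\omega,p)$ is disconnected, the iterates may oscillate between its components, and their weak limit need not be an equilibrium. We prevent this by selecting one component. In general the selection has to jump as $p$ varies. The next lemma lets us place the jumps where they are invisible to all functions in $\mathcal P$ at once.

**Lemma 5.3.** *Let $Z:\Omega\rightrightarrows\mathbb R^n$ be measurable, with closed values of Lebesgue measure zero. Then there is a residual set of $b\in X^*$ such that*
$$
\mu\{\omega:p(\omega)+b(\omega)\in Z(\omega)\}=0\qquad\text{for all }p\in\mathcal P .
$$

*Proof.* By Lemma 5.2, it suffices to show that, for compact $P\subset X^*$ and $\delta>0$, the set
$$
D:=\{b\in X^*:\mu\{p+b\in Z\}\ge\delta\text{ for some }p\in P\}
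$$
is closed and has empty interior.

Let $b_j\in D$ with associated $p_j\in P$, and let $b_j\to b$. Along a subsequence, $p_j\to p\in P$ and $p_j+b_j\to p+b$ a.e. The set of points that lie in infinitely many of the sets $\{p_j+b_j\in Z\}$ has measure at least $\delta$. Since $Z$ has closed values, almost all of these points lie in $\{p+b\in Z\}$. So $D$ is closed.

Now fix $b\in X^*$ and $\epsilon>0$. Let $\mathbb E$ denote the average over $\eta$ in the ball $\{|\eta|\le\epsilon\}\subset\mathbb R^n$, and put
$$
A(p,\eta,t):=\{\omega:\operatorname{dist}(p(\omega)+b(\omega)+\eta,Z(\omega))\le t\}.
$$
By Fubini's theorem, $\mathbb E\,\mu(A(p,\eta,0))=0$. So for each $p\in P$ there is $t_p>0$ with $\mathbb E\,\mu(A(p,\eta,t_p))<\delta/2$. The set $\{p':\mu\{|p'-p|>t_p\}<\delta/2\}$ is a neighborhood of $p$. Finitely many of these neighborhoods, with centers $p_j$ and parameters $t_j$, cover $P$.

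By the law of large numbers, there are points $\eta_1,\dots,\eta_L$ in the ball with
$$
\frac1L\sum_{l=1}^L\mu(A(p_j,\eta_l,t_j))<\frac\delta2\qquad\text{for all }j.
$$
Split every atom of the finite algebra generated by the sets $A(p_j,\eta_l,t_j)$ into $L$ parts of equal measure. This gives a partition $\Omega_1,\dots,\Omega_L$ of $\Omega$ with $\mu(A\cap\Omega_l)=\mu(A)/L$ for each $A$ in the algebra. Put $\hat\eta:=\eta_l$ on $\Omega_l$. If $p\in P$ lies in the $j$-th neighborhood, then
$$
\{p+b+\hat\eta\in Z\}\subseteq\{|p-p_j|>t_j\}\cup\bigcup_l\big(\Omega_l\cap A(p_j,\eta_l,t_j)\big),
$$
and the right-hand side has measure less than $\delta$. Thus $b+\hat\eta\notin D$. Since $|\hat\eta|\le\epsilon$ and $\epsilon$ was arbitrary, $D$ has empty interior. ∎

**Definition 5.4.** A *selection rule* is a map $\Sigma:\Omega\times\mathbb R^n\rightrightarrows\mathbb R^n$ with measurable graph and the following properties.

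- **(R1)** Each $\Sigma(\omega,p)$ is a connected component of $E(\omega,p)$.
- **(R2)** For every $p\in\mathcal P$, the following holds for a.e. $\omega$: if $q_i\to p(\omega)$, $v_i\in\Sigma(\omega,q_i)$ and $v_i\to v$, then $v\in\Sigma(\omega,p(\omega))$.

For $p\in X^*$ put $\mathcal S(p):=\{u\in C:u(\omega)\in\Sigma(\omega,p(\omega))\text{ a.e.}\}$. A run *follows* $\Sigma$ if $u_k\in\mathcal S(p_k)$ for all $k\ge1$.

The rule is fixed in advance and does not depend on $w_k$, $\rho_k$ or $\varepsilon_k$. For $f(\omega,v)=(\alpha_\nu v^\nu)_\nu$ with $\alpha_\nu>0$, the condition $u\in\mathcal S(p)$ is the familiar projection formula $u^\nu=\Pi_{U_\nu}(-p^\nu/\alpha_\nu)$.

**Lemma 5.5.** *A selection rule exists.*

*Proof.* *Step 1: a shifted grid.* Let $\Gamma\subset\mathbb R^n$ be the set of points with at least one dyadic rational coordinate. It is a countable union of hyperplanes. By Lemma 5.3 and Baire's theorem, there is $\xi\in X^*$ such that $p(\omega)+\xi(\omega)\notin\Gamma$ a.e., for every $p\in\mathcal P$.

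For $p\in\mathbb R^n$ and $j\ge1$, let $Q_j=Q_j(\omega,p)$ be the cube of the form $2^{-j}(z+[0,1)^n)-\xi(\omega)$, $z\in\mathbb Z^n$, that contains $p$. These cubes are nested. If $p+\xi(\omega)\notin\Gamma$, then $p$ is an interior point of all of them.

*Step 2: the construction.* Let $G_1,G_2,\dots$ list all finite unions of open balls with rational centers and radii, each union appearing infinitely often. Starting from $O_0=O_0(\omega)$, we define decreasing open sets $O_j=O_j(\omega,p)$ such that
$$
\partial O_j\cap E(\omega,q)=\emptyset\quad\text{and}\quad\deg(h(\omega,q,\cdot),O_j,0)\ne0\qquad\forall q\in\overline{Q_j}. \tag{9}
$$
The set $O_0$ has these two properties for all $q\in\mathbb R^n$.

If $\partial G_j$ meets $E(\omega,q)$ for some $q\in\overline{Q_j}$, put $O_j:=O_{j-1}$. Otherwise consider the sets $O_{j-1}\cap G_j$ and $O_{j-1}\setminus\overline{G_j}$. Their boundaries lie in $\partial O_{j-1}\cup\partial G_j$. So the degrees of $h(\omega,q,\cdot)$ on both sets are defined and independent of $q\in\overline{Q_j}$, and they add up to the degree on $O_{j-1}$. Let $O_j$ be the first of the two sets on which the degree is nonzero. In either case (9) holds. Moreover, $O_j$ depends on $p$ only through $Q_j$. Define
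$$
\Sigma(\omega,p):=E(\omega,p)\cap\bigcap_jO_j(\omega,p).
$$

*Step 3: measurability.* Fix an unshifted dyadic cube $Q$ and a closed ball $D$. By (T1), $\omega\mapsto h(\omega,\cdot-\xi(\omega),\cdot)$ is measurable as a map into $C(\overline Q\times D;\mathbb R^n)$. In this space, having no zero on a given compact set is an open condition, and the degree is locally constant where it is defined. So every decision in Step 2 is measurable. By induction, $O_j$ takes countably many values, each on a measurable subset of $\Omega\times\mathbb R^n$. Hence $\Sigma$ has a measurable graph.

*Step 4: property (R1).* Write $E=E(\omega,p)$. By (9), the sets $E\cap O_j=E\cap\overline{O_j}$ are nonempty, clopen in $E$, and decreasing. So $\Sigma(\omega,p)$ is a nonempty intersection of clopen subsets of $E$.

Let $A$ be any nonempty clopen subset of $E$. Since $A$ and $E\setminus A$ are disjoint compact sets, our list contains a set $G\supseteq A$ with $\overline G\cap(E\setminus A)=\emptyset$. Then $\partial G\cap E=\emptyset$. As $E(\omega,\cdot)$ has a closed graph and $\partial G$ is compact, $\partial G\cap E(\omega,q)=\emptyset$ for all $q$ near $p$. For a large $j$ with $G_j=G$, Step 2 therefore gives $O_j\subseteq G$ or $O_j\cap\overline G=\emptyset$. Thus $\Sigma(\omega,p)$ is contained in $A$ or disjoint from $A$. By (T5), it is a component of $E$.

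*Step 5: property (R2).* Suppose that $p+\xi(\omega)\notin\Gamma$. Let $q_i\to p$, $v_i\in\Sigma(\omega,q_i)$ and $v_i\to v$. For fixed $j$ and large $i$ we have $Q_j(\omega,q_i)=Q_j(\omega,p)$, and hence $v_i\in O_j(\omega,p)$. Therefore $v\in E(\omega,p)\cap\overline{O_j}=E(\omega,p)\cap O_j$ for all $j$. Now (R2) follows from the choice of $\xi$. ∎

### 5.3 Existence of Subproblem Solutions and Convergence

We replace weak continuity by one of the following conditions on the finite-dimensional problems.

- **(C)** For every $p\in\mathcal P$ and a.e. $\omega$, all components of $E(\omega,p(\omega))$ are convex.
- **(P)** For every $p\in\mathcal P$ and a.e. $\omega$, all components of $E(\omega,p(\omega))$ are points.

Condition (P) implies (C). It holds in particular if all the sets $E(\omega,p)$ are finite.

**Lemma 5.6.** *Let (C) hold and let $\Sigma$ be a selection rule. Suppose that $q_k\to p$ in $X^*$ with $p\in\mathcal P$, and that $u_k\in\mathcal S(q_k)$ and $u_k\rightharpoonup u$. Then $u\in\mathcal S(p)$. If (P) holds, then $u_k\to u$.*

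*Proof.* Along a subsequence, $q_k\to p$ a.e. By (R2) and the compactness of $U(\omega)$,
$$
\operatorname{dist}\big(u_k(\omega),\Sigma(\omega,p(\omega))\big)\to0\quad\text{a.e.} \tag{10}
$$
By Mazur's lemma, there are convex combinations of the tails of this subsequence that converge to $u$ a.e. The distance to a convex set is a convex function, so (10) also holds for these combinations. Hence $u\in\mathcal S(p)$.

Under (P), relation (10) says that $u_k\to u$ a.e. Dominated convergence gives $u_k\to u$ in $X$ along the subsequence. The argument applies to every subsequence, so the whole sequence converges. ∎

We can now prove the main result.

**Theorem 5.7.** *Let Assumption 5.1 and (C) hold, and let $\Sigma$ be a selection rule.*

*(a) For all $w\in K_H^\circ$ and $\rho>0$, the augmented game (3) has a Nash equilibrium $u$ with*
$$
u\in\mathcal S\big(T(u)+g'(u)^*(w+\rho g(u))_-\big).
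$$
*In particular, runs that follow $\Sigma$ exist.*

*(b) For every run that follows $\Sigma$, the multipliers are bounded in $Y^*$, and $(u_k)$ has weak limit points. Each such point $\bar u$ is a normalized equilibrium. There is a weak-\* cluster point $\bar\lambda\in K^\circ$ of $(\lambda_k)$ with*
$$
\langle F(\bar u)+g'(\bar u)^*\bar\lambda,z-\bar u\rangle\ge0\ \ \forall z\in C,\qquad\langle\bar\lambda,g(\bar u)\rangle=0. \tag{11}
$$

*(c) If (P) holds, every weakly convergent subsequence of such a run converges strongly.*

*In particular, under Assumption 5.1 and (C), the GNEP has a normalized equilibrium.*

*Proof.* (a) By Lemma 5.2, the map $\pi(u):=T(u)+g'(u)^*(w+\rho g(u))_-$ is completely continuous on $C$, and its values lie in $\mathcal P$. The set $\mathcal S(\pi(u))$ is nonempty by (T1) and convex by (C). By Lemma 5.6, the map $\mathcal S\circ\pi$ has a closed graph in the metrizable weak topology of $C$. So it has a fixed point, by (T3). By (8), this point satisfies (4) with zero residual.

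(b) The sets $C$ and $F(C)$ are bounded. Lemma 3.2(a) and (b) therefore give $c>0$ with $\langle\lambda_k,g(z)\rangle\ge-c$ for all $z\in C$ and $k\ge1$. Since $\lambda_k\in K^\circ$, it follows that $\langle\lambda_k,y\rangle\ge-c$ for all $y\in g(C)-K$. By (A4), this set contains a ball of some radius $\delta>0$ around zero. Hence $\|\lambda_k\|_{Y^*}\le c/\delta$.

Weak limit points exist because $C$ is weakly compact. Let $u_k\rightharpoonup\bar u$ along a subsequence. By Lemma 3.2(b) with $z\in\mathcal F$, the numbers $\langle\lambda_k,g(u_k)\rangle$ are bounded above. So $\bar u\in\mathcal F$ by Lemma 3.2(c).

By Lemma 5.2, along a further subsequence,
$$
p_k\to\bar p:=T(\bar u)+g'(\bar u)^*\bar\lambda\in\mathcal P,
$$
where $\bar\lambda\in K^\circ$ is a weak-* cluster point of the corresponding multipliers. Lemma 5.6 gives $\bar u\in\mathcal S(\bar p)$. By (8), this implies the inequality in (11).

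Since $g(u_k)\to g(\bar u)$ along the subsequence and $(\lambda_k)$ is bounded, Lemma 3.2(a) yields $\langle\bar\lambda,g(\bar u)\rangle\ge0$. The reverse inequality follows from feasibility. Finally, for $z\in\mathcal F$,
$$
\langle F(\bar u),\bar u-z\rangle\le\langle\bar\lambda,g'(\bar u)(z-\bar u)\rangle\le\langle\bar\lambda,g(z)-g(\bar u)\rangle\le0 .
$$

(c) Let $u_k\rightharpoonup\bar u$ along a subsequence. By the proof of (b) and Lemma 5.6, each of its subsequences has a further subsequence that converges strongly to $\bar u$.

The last assertion follows from Lemma 5.5, (a) and (b). ∎

The next result tells us when the original algorithm suffices.

**Corollary 5.8.** *Let Assumption 5.1 hold.*

*(a) If all the sets $E(\omega,p)$ are convex, then every augmented game has a Nash equilibrium, and Theorem 5.7(b) holds for every run of Algorithm 3.1.*

*(b) Suppose that $f$ and $U$ do not depend on $\omega$ and that $E(p_0)$ is not convex for some $p_0\in\mathbb R^n$. Let $T\equiv p_0$, $Y=H=\mathbb R$, $K=[0,\infty)$ and $g\equiv1$. Then some run with zero residuals converges weakly to a point that is not an equilibrium.*

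*Proof.* (a) Condition (C) holds, and (R1) forces $\Sigma=E$. By (8), every run follows this rule.

(b) Choose $v,v'\in E(p_0)$ and $t\in(0,1)$ with $\bar v:=tv+(1-t)v'\notin E(p_0)$. Let $1_{A_k}\rightharpoonup t$ as in (T2). By (8), the functions $u_k:=1_{A_k}v+(1-1_{A_k})v'$ solve all augmented games exactly, but their weak limit $\bar v$ is not an equilibrium. ∎

### 5.4 Generic Linear Perturbations

Condition (P) holds for generic linear terms in the costs, however strong the interaction is.

**Theorem 5.9.** *Let Assumption 5.1 hold, and let $f(\omega,\cdot)$ be Lipschitz on $U(\omega)$ for every $\omega$. Then there is a residual set of $b\in X^*$ for which the GNEP with the costs $\theta_\nu(u)+\langle b^\nu,u^\nu\rangle$ satisfies (P). For these $b$, a normalized equilibrium exists and all assertions of Theorem 5.7 hold.*

*Proof.* For $m\in\mathbb N$, let $Z_m(\omega)$ be the set of $p\in\mathbb R^n$ such that $E(\omega,p)$ contains a continuum of diameter at least $1/m$.

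Let $O$ be one of the countably many values of $O_0(\omega)$. By (T5), the functions whose zero set contains such a continuum form a closed subset of $C(\overline O;\mathbb R^n)$. The map $(\omega,p)\mapsto h(\omega,p,\cdot)$ into this space is measurable in $\omega$ and continuous in $p$. Hence $Z_m$ has closed values and a measurable graph.

For fixed $\omega$, the map
$$
\varphi(z):=f(\omega,\Pi_{U(\omega)}z)+z-\Pi_{U(\omega)}z
$$
is Lipschitz on $\mathbb R^n$. If $v\in E(\omega,p)$, then $z:=v-f(\omega,v)-p$ satisfies $\Pi_{U(\omega)}z=v$ and $\varphi(z)=-p$. By (T4), $E(\omega,p)$ is therefore at most countable for almost every $p$. So $Z_m(\omega)$ is a Lebesgue null set.

Apply Lemma 5.3 to each $Z_m$ and intersect the resulting residual sets. For $b$ in the intersection and any $p\in\mathcal P$, all components of $E(\omega,p(\omega)+b(\omega))$ are points for a.e. $\omega$. The perturbed game satisfies Assumption 5.1 with $T+b$ in place of $T$, and $\mathcal P+b$ takes the place of $\mathcal P$. Thus it satisfies (P). ∎

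## 6 Applications

### 6.1 State-Constrained Elliptic Games with Interacting Controls

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded $C^{1,1}$ domain, let $\Omega_\nu\subseteq\Omega$ be measurable, and let $X_\nu=L^2(\Omega)$. Denote by $y=Su=\sum_\nu S_\nu u^\nu$ the solution of $-\Delta y=\sum_\nu1_{\Omega_\nu}u^\nu$ with zero boundary values. Player $\nu$ minimizes
$$
\theta_\nu(u)=\frac12\|Su-y_d^\nu\|_{L^2}^2+\int_\Omega\Big(\frac{m_{\nu\nu}}2(u^\nu)^2+\sum_{\kappa\ne\nu}m_{\nu\kappa}u^\nu u^\kappa\Big)d\omega \tag{12}
$$
subject to $u_a^\nu\le u^\nu\le u_b^\nu$ and $Su\ge\psi$. Here $y_d^\nu,u_a^\nu,u_b^\nu\in L^2(\Omega)$, $\psi\in C(\overline\Omega)$, and $M=(m_{\nu\kappa})$ has a nonnegative diagonal. We assume the Slater condition: some $\hat u\in C$ satisfies $S\hat u>\psi$ on $\overline\Omega$. The model problem of [13, Sec. 6.1] is the case of a diagonal matrix $M$.

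Take $Y=C(\overline\Omega)$ and $H=L^2(\Omega)$ with their nonnegative cones, and $g(u)=Su-\psi$. The operator $S:X\to Y$ is compact. So Assumption 5.1 holds with $f(\omega,v)=Mv$ and $T(u)=(S_\nu^*(Su-y_d^\nu))_\nu$.

The matrix $M$ is called *column sufficient* [7] if $z_i(Mz)_i\le0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$.

**Corollary 6.1.** *The game (12) has a normalized equilibrium in each of the following cases.*

*(a) $M$ is column sufficient. Then every weak limit point of every run is a normalized equilibrium.*

*(b) All principal minors of $M$ are nonzero, with arbitrary signs. Then every run that follows a selection rule is relatively compact in $X$, and all its limit points are normalized equilibria.*

*Proof.* (a) We use the argument given in [7] for complementarity problems. Let $v,v'\in E(\omega,p)$ and $z:=v-v'$. Since $U(\omega)$ is a box, the defining inequalities hold coordinatewise:
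$$
(Mv+p)_iz_i\le0\le(Mv'+p)_iz_i .
$$
Thus $z_i(Mz)_i\le0$ for all $i$, and equality holds by column sufficiency. If $z_i\ne0$, it follows that $(Mv+p)_i=(Mv'+p)_i=0$. If $z_i=0$, the $i$-th condition is a sign condition on $(Mv+p)_i$ that is the same at both points. In both cases the $i$-th condition holds on the whole segment $[v,v']$. So $E(\omega,p)$ is convex, and Corollary 5.8(a) applies.

(b) Fix which coordinates of $v\in E(\omega,p)$ are at their lower bounds and which are at their upper bounds. The remaining coordinates solve a linear system whose matrix is a principal submatrix of $M$. Hence $E(\omega,p)$ has at most $3^N$ points, and Theorem 5.7 applies with (P). ∎

The hypotheses of [13] and [14] are much more restrictive for this problem.

**Proposition 6.2.** *Suppose that, on a set of positive measure, $u_a^\nu<u_b^\nu$ for all $\nu$. Put $\bar u:=(u_a+u_b)/2$.*

*(a) If $\Psi$ is weakly lower semicontinuous in its first argument, then $z\cdot(M-\frac12\operatorname{diag}M)z\ge0$ for all $z\in\mathbb R^N$.*

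*(b) If $F$ is pseudomonotone on $C$, then $z\cdot Mz\ge0$ for all $z\in\mathbb R^N$.*

*(c) If $z\cdot Mz<0$ for some $z$, and $\bar u$ is not an equilibrium of the game without the state constraint, then (W) fails.*

*Proof.* After scaling $z$, there is a set $A$ of positive measure on which $\bar u(\omega)\pm z\in U(\omega)$. By (T2), there are functions $\sigma_k\rightharpoonup0$ with $|\sigma_k|=1_A$. Put $u_k:=\bar u+\sigma_kz\in C$. Since $S$ is compact, we have for every $y\in C$
$$
\Psi(u_k,y)\to\Psi(\bar u,y)+\mu(A)\,z\cdot(M-\tfrac12\operatorname{diag}M)z,
$$
$$
\langle F(u_k),u_k-y\rangle\to\langle F(\bar u),\bar u-y\rangle+\mu(A)\,z\cdot Mz .
$$
The first limit gives (a), and the second with $y=\bar u$ gives (b). For (c), choose $y\in C$ with $\langle F(\bar u),\bar u-y\rangle>0$. Move $y$ along the segment towards $\bar u$ until the second limit is negative. ∎

Combining (c) with Theorem 4.1(b) shows that (A4) cannot be dropped from Corollary 5.8(a). Indeed, take a column sufficient $M$ that is not positive semidefinite, and data as in (c). The constraint constructed in Theorem 4.1(b) satisfies (A3), and the method fails for it.

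For two players with $\alpha:=m_{11}m_{22}>0$ and boxes as in Proposition 6.2, the results compare as follows.

| Result | Range of the interaction |
|---|---|
| [13, Thm. 4.5] | only if $\lvert m_{12}+m_{21}\rvert\le\sqrt\alpha$ |
| Pseudomonotone theory [14] | only if $\lvert m_{12}+m_{21}\rvert\le2\sqrt\alpha$ |
| Corollary 6.1(a), original method | whenever $m_{12}m_{21}\le\alpha$ |
| Corollary 6.1(b), with a selection rule | whenever $m_{12}m_{21}\ne\alpha$ |

To check the third row, let $z\ne0$ satisfy $z_i(Mz)_i\le0$ for $i=1,2$. Then $z_1z_2\ne0$, $m_{11}z_1^2\le-m_{12}z_1z_2$ and $m_{22}z_2^2\le-m_{21}z_1z_2$. Multiplying these gives $\alpha\le m_{12}m_{21}$. So if $m_{12}m_{21}\le\alpha$, both inequalities are equalities, and $M$ is column sufficient.

The last two rows together cover every two-player problem (12) with positive control costs that satisfies the Slater condition.

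### 6.2 A Game without Equilibria

Condition (C) cannot be omitted from Theorem 5.7, even if $f$ is linear. Let $\Omega=(0,1)$, $N=3$, $X_\nu=L^2(\Omega)$ and $U=[0,1]\times[-1,1]\times[0,1]$. Take the void joint constraint $g\equiv1\in K=[0,\infty)$. With $(Jv)(\omega):=\int_0^\omega v$, define
$$
\kappa(u):=\tfrac1{20}\big(\|Ju^2\|^2+\|J(u^3-\tfrac12)\|^2\big),\qquad t(u):=\int_0^1u^1\,d\omega .
$$
Let $\chi_t(\omega):=t\sin(\omega/t)$ for $t\ne0$, and $\chi_0:=0$. The costs are
$$
\theta_1=\tfrac12\|u^1-\kappa(u)\|^2,\qquad\theta_2=-\int_0^1\chi_{t(u)}u^2\,d\omega,\qquad\theta_3=\tfrac12\|u^3-u^2\|^2 .
$$
Each cost is convex and smooth in the player's own variable. Assumption 5.1 holds with
$$
f(v)=(v_1,\,0,\,v_3-v_2),\qquad T(u)=(-\kappa(u),\,-\chi_{t(u)},\,0).
$$
The set $E(0)=\{(0,z,\max\{z,0\}):|z|\le1\}$ is connected but not convex.

Suppose that $u$ is an equilibrium. Since $0\le\kappa<1$ on $C$, the first player's condition gives $u^1\equiv\kappa(u)=t(u)=:t$. The third player's condition gives $u^3=\max\{u^2,0\}$.

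If $t=0$, then $\kappa(u)=0$. This forces $u^2=0$ and $u^3=\frac12$, a contradiction.

If $t>0$, then $u^2=\operatorname{sign}\sin(\cdot/t)$ and $u^3-\frac12=\frac12u^2$. Since $|Ju^2|\le\pi t$, we obtain $t=\kappa(u)\le\pi^2t^2/16<t$, again a contradiction.

So the game has no equilibrium. By Theorem 5.9, it acquires one under a residual set of linear perturbations.

## 7 Final Remarks

For bounded continuous pseudo-gradients and arbitrary joint constraints, property (W) is exactly what the multiplier-penalty method needs. Under Assumption 5.1, weak continuity can be replaced by a condition on the equilibrium sets of finite-dimensional problems. For Lipschitz interactions, that condition holds for generic linear terms in the costs.

As in [13, Thm. 4.5], our convergence statements concern limit points. We do not claim convergence of the whole sequence when there are several normalized equilibria. The selection rule is obtained from a Baire category argument and degree theory, and we make no claim about the cost of evaluating it or of solving the subproblems that follow it. Theorem 4.1(a), Corollary 5.8(a) and Corollary 6.1(a) concern the original algorithm and need no such rule.
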